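\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nbar}{\overline{\mathbb{N}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
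{\Large\textbf{Optimal Controls for Reflected McKean--Vlasov Equations:\\[3pt] A Short Existence Proof by Picard Iteration}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Laayoun and Missaoui showed that a McKean--Vlasov equation reflected at zero, with Lipschitz coefficients and a drift controlled through a compact action set, has an optimal relaxed control. We give a short proof for continuous costs of at most quadratic growth. The Picard iteration that solves the state equation also shows that the cost is continuous in the joint law of the noise and the control, and these laws form a compact set. No tightness estimate for the state and no almost sure representation are needed. The same continuity gives the approximation by strict controls. We also recover the existence of a strict optimal control under Roxin's convexity condition.
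\end{abstract}

\textbf{AMS Subject Classification:} 93E20, 60H10, 60B10.

\section{Introduction}

We consider the controlled reflected McKean--Vlasov equation
\begin{equation}\label{strict}
\begin{cases}
X_t=x+\displaystyle\int_0^t b(s,X_s,\cL_{X_s},u_s)\,\dd s+\int_0^t\sigma(s,X_s,\cL_{X_s})\,\dd B_s+K_t, & t\in[0,T],\\[8pt]
X_t\ge0,\qquad \displaystyle\int_0^T X_t\,\dd K_t=0.
\end{cases}
\end{equation}
The starting point $x\ge0$ is fixed, $B$ is an $m$-dimensional Brownian motion, and $\cL_{X_t}$ is the law of $X_t$. The nondecreasing process $K$ keeps $X$ in the half-line. A process $u$ with values in a nonempty compact metric space $A$ is to be chosen so as to minimize
\begin{equation}\label{cost}
J=\E\left[\int_0^T f(s,X_s,\cL_{X_s},u_s)\,\dd s+\int_0^T c(s,X_s,\cL_{X_s})\,\dd K_s+g(X_T,\cL_{X_T})\right].
\end{equation}

Minimizing controls may oscillate more and more rapidly, so one enlarges the problem by replacing $u$ with a random measure $q$ on $[0,T]\times A$. Existence in this relaxed class is usually proved by compactification: see \cite{Kushner,ENJ,HL} for diffusions and \cite{Lacker} for McKean--Vlasov dynamics. For \eqref{strict}--\eqref{cost} the existence theorem is due to Laayoun and Missaoui \cite{LM}. They quote a well-posedness theorem, estimate the moments and increments of $(X,K)$ to obtain tightness, pass to an almost sure representation, and check that the limit solves the reflected equation. Lu and Wang \cite{LW} extend the result to equations with jumps. They handle the reflection through the Skorokhod map, but they too need a well-posedness theorem, moment estimates, a tightness criterion and stability results for stochastic integrals.

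Our proof extracts a limit from the pair $(B,q)$ alone. This takes no estimate, since $B$ has a fixed law and $q$ lies in a compact set. We then \emph{solve} the equation driven by the limiting pair, so there is no limiting state to identify. The costs converge for the following reason:
\begin{quote}
Each Picard iterate depends continuously, in law, on $(B,q)$, and the iterates converge at a rate that does not depend on $(B,q)$. Hence the solution depends continuously on $(B,q)$ as well.
\end{quote}
A single contraction estimate thus gives well-posedness and the moment bound, and takes the place of tightness. It also makes a separate stability proof for the approximation by strict controls unnecessary. We assume that $b$ and $\sigma$ are continuous and Lipschitz in the state and its law, and that $f,c,g$ are continuous with at most quadratic growth. These are the assumptions of \cite{LM}, without the Lipschitz condition imposed there on $f$.

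The ingredients are not new. Treating the cost as a continuous function on a compact set of laws of the noise and the control is classical; see Fleming and Nisio \cite{FN}. The closest work in method is that of Coghi, Deuschel, Friz and Maurelli \cite{CDFM}, which builds on Tanaka \cite{Tanaka}. They use a contraction with a parameter to show that the law of a McKean--Vlasov solution, reflected or not, is continuous in the law of an \emph{additive} noise. Their argument is pathwise, and does not cover the It\^o integral in \eqref{strict}. We treat that integral by Riemann sums, as in Skorokhod \cite{Sk}, and we take $X-K$ as the unknown, as in Anderson and Orey \cite{AO}. Our contribution is the short proof obtained by combining these ideas.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:proof}. The Appendix states four textbook facts that we use. No result of \cite{LM} is used.

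\section{Formulation of the problem and assumptions}\label{sec:form}

Let $\mathcal P_2(\R^+)$ be the set of laws on $\R^+=[0,\infty)$ with a finite second moment, with the Wasserstein distance $W_2$. Recall that $W_2(\cL_\xi,\cL_{\xi'})^2\le\E|\xi-\xi'|^2$. The spaces
\[
\cC=C([0,T],\R),\qquad \cC^m=C([0,T],\R^m),\qquad \cM=C([0,T],\mathcal P_2(\R^+))
\]
carry their uniform metrics, and $|y|_t=\max_{s\le t}|y_s|$. We write $\Rightarrow$ for convergence in law and put $\Nbar=\mathbb N\cup\{\infty\}$. Filtrations are completed by the null sets, and $\E$ is the expectation on whichever space carries its argument.

\subsection{Strict control}

\begin{definition}\label{def:strict}
A strict control is a tuple $\alpha=(\Omega,\mathcal F,\mathbb F,\mathbb P,B,u,X,K)$ made of a filtered probability space, an $\mathbb F$-Brownian motion $B$, a progressively measurable $A$-valued process $u$, and a continuous adapted solution $(X,K)$ of \eqref{strict}. Its cost $J(\alpha)$ is \eqref{cost}. The class of strict controls is $\mathcal U$.
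\end{definition}

As usual, the word \emph{solution} includes the requirements that $K$ be nondecreasing with $K_0=0$ and that $\E\int_0^T X_t^2\,\dd t<\infty$. Both are tacit in \cite{LM}.

In the following assumptions, $t\in[0,T]$, $z,z'\in\R^+$, $\mu,\mu'\in\mathcal P_2(\R^+)$ and $a\in A$ are arbitrary. The function $\sigma$ takes values in $\R^m$, and $b,f,c,g$ are real-valued.
\begin{description}
\item[(A.1)] $b$ and $\sigma$ are continuous, and
\[
|b(t,z,\mu,a)|^2+|\sigma(t,z,\mu)|^2\le C_1\Big(1+z^2+\int y^2\,\mu(\dd y)\Big).
\]
\item[(A.2)] $|b(t,z,\mu,a)-b(t,z',\mu',a)|+|\sigma(t,z,\mu)-\sigma(t,z',\mu')|\le C_2\big(|z-z'|+W_2(\mu,\mu')\big)$.
\item[(A.3)] $f$, $c$ and $g$ are continuous, and
\[
|f(t,z,\mu,a)|+|c(t,z,\mu)|+|g(z,\mu)|\le C_3\Big(1+z^2+\int y^2\,\mu(\dd y)\Big).
\]
\end{description}
The letter $C$ stands for constants that depend only on $x,T,m,C_1,C_2,C_3$.

\subsection{Relaxed control}

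Let $\cV$ be the set of measures $q(\dd t,\dd a)=q_t(\dd a)\,\dd t$ on $[0,T]\times A$ whose first marginal is Lebesgue measure. It is compact and metrizable for weak convergence, which coincides on $\cV$ with the stable convergence used in \cite{LM}. Since $q(\{t\}\times A)=0$, the restriction map $q\mapsto\mathbf 1_{[0,t]}q$ is weakly continuous on $\cV$.

\begin{definition}\label{def:relaxed}
An \emph{input} is a tuple $\theta=(\Omega,\mathcal F,\mathbb F,\mathbb P,B,q)$, where $B$ is an $\mathbb F$-Brownian motion and $q$ is a random element of $\cV$ such that $\mathbf 1_{[0,t]}q$ is $\mathcal F_t$-measurable for every $t$. A \emph{relaxed control} $r=(\theta,X,K)$ is an input together with a continuous adapted solution of
\begin{equation}\label{relaxed}
\begin{cases}
X_t=x+\displaystyle\int_{[0,t]\times A} b(s,X_s,\cL_{X_s},a)\,q(\dd s,\dd a)+\int_0^t\sigma(s,X_s,\cL_{X_s})\,\dd B_s+K_t,\\[10pt]
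X_t\ge0,\qquad \displaystyle\int_0^T X_t\,\dd K_t=0.
\end{cases}
\end{equation}
The class of relaxed controls is $\mathcal R$.
\end{definition}

The cost of $r\in\mathcal R$ is
\[
J(r)=\E\left[\int_{[0,T]\times A} f(s,X_s,\cL_{X_s},a)\,q(\dd s,\dd a)+\int_0^T c(s,X_s,\cL_{X_s})\,\dd K_s+g(X_T,\cL_{X_T})\right].
\]
Taking $q=\delta_{u_t}(\dd a)\,\dd t$ embeds $\mathcal U$ in $\mathcal R$ and preserves the cost.

\section{The main results}\label{sec:main}

The three statements below are those of \cite[Section 3]{LM}, with no Lipschitz condition on $f$.

\begin{theorem}\label{thm:exist}
If \textbf{(A.1)--(A.3)} hold, there is $\hat r\in\mathcal R$ with $J(\hat r)=\inf_{r\in\mathcal R}J(r)$.
\end{theorem}

Strict minimizers are obtained under Roxin's condition:
\begin{description}
\item[(A.4)] Each set $\mathcal S(t,z,\mu)=\{(b(t,z,\mu,a),f(t,z,\mu,a)):a\in A\}\subset\R^2$ is closed and convex.
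\end{description}

\begin{corollary}\label{cor:strict}
If \textbf{(A.1)--(A.4)} hold, there is $\hat\alpha\in\mathcal U$ with $J(\hat\alpha)=\inf_{r\in\mathcal R}J(r)$.
\end{corollary}

Without convexity, the strict and relaxed problems still have the same value.

\begin{theorem}\label{thm:approx}
If \textbf{(A.1)--(A.3)} hold, then for every $r\in\mathcal R$, and in particular for an optimal one, there are $\alpha^n\in\mathcal U$ with $J(\alpha^n)\to J(r)$. Hence $\inf_{\mathcal U}J=\inf_{\mathcal R}J$.
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

For $y\in\cC$ put $\Lambda_ty=\max_{s\le t}\max(-y_s,0)$ and $\Gamma_ty=y_t+\Lambda_ty\ge0$. Both maps vanish at $y=0$, and
\begin{equation}\label{lip}
|\Lambda y-\Lambda y'|_t\le|y-y'|_t,\qquad |\Gamma y-\Gamma y'|_t\le2|y-y'|_t .
\end{equation}
We express the drift, the diffusion coefficient and the cost as functions of $(q,y,\nu)\in\cV\times\cC\times\cM$:
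\begin{align*}
D(q,y,\nu)_t&=\int_{[0,t]\times A}b(s,\Gamma_sy,\nu_s,a)\,q(\dd s,\dd a),\qquad\qquad H(y,\nu)_t=\sigma(t,\Gamma_ty,\nu_t),\\
\Psi(q,y,\nu)&=\int_{[0,T]\times A}f(s,\Gamma_sy,\nu_s,a)\,q(\dd s,\dd a)+\int_0^Tc(s,\Gamma_sy,\nu_s)\,\dd\Lambda_sy+g(\Gamma_Ty,\nu_T).
\end{align*}

\begin{lemma}\label{lem:det}
The maps $D$, $H$ and $\Psi$ are continuous, with values in $\cC$, $\cC^m$ and $\R$ respectively.
\end{lemma}

\begin{proof}
Let $(q^n,y^n,\nu^n)\to(q^\infty,y^\infty,\nu^\infty)$. The function $(n,s,a)\mapsto b(s,\Gamma_sy^n,\nu^n_s,a)$ is continuous on the compact space $\Nbar\times[0,T]\times A$, so it converges uniformly in $(s,a)$ as $n\to\infty$. The same holds with $\sigma,f,c,g$ in place of $b$, which settles the case of $H$. The measures $\mathbf 1_{[0,t]}q^n$ converge weakly to $\mathbf 1_{[0,t]}q^\infty$, and by \eqref{lip} the measures $\dd\Lambda y^n$ converge weakly to $\dd\Lambda y^\infty$. Hence all the integrals above converge. For $D$ the convergence is uniform in $t$, because the paths $D(q^n,y^n,\nu^n)$ have a common Lipschitz constant.
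\end{proof}

Given an input $\theta$, let $S^p_\theta$ be the Banach space of continuous adapted real processes $Y$ with $\E|Y|_T^p<\infty$. For $Y\in S^2_\theta$ let $\mu^Y_t$ be the law of $\Gamma_tY$. Then $\mu^Y\in\cM$ by dominated convergence. Define the Picard map by
\[
\Phi_\theta(Y)=x+D(q,Y,\mu^Y)+\int_0^{\cdot}H(Y,\mu^Y)_s\,\dd B_s .
\]

\begin{lemma}\label{lem:picard}
For every input $\theta$, the map $\Phi_\theta$ has a unique fixed point $Y^\theta$ in $S^2_\theta$, and $(X,K)=(\Gamma Y^\theta,\Lambda Y^\theta)$ is the unique solution of \eqref{relaxed}. Moreover, for $Y\in S^4_\theta$ and $k\ge0$,
\begin{equation}\label{rate}
\E|\Phi_\theta(Y)|_T^4\le C\big(1+\E|Y|_T^4\big),\qquad \E\big|\Phi_\theta^k(0)-Y^\theta\big|_T^4\le C\,16^{-k}.
\end{equation}
In particular $\E|Y^\theta|_T^4\le C$.
\end{lemma}

\begin{proof}
Let $p\in\{2,4\}$ and $Y,Y'\in S^p_\theta$. By \eqref{lip}, $W_2(\mu^Y_s,\mu^{Y'}_s)^p\le2^p\,\E|Y-Y'|_s^p$. So \textbf{(A.2)} and the H\"older and Burkholder--Davis--Gundy inequalities give
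\[
\E|\Phi_\theta(Y)-\Phi_\theta(Y')|_t^p\le L\int_0^t\E|Y-Y'|_s^p\,\dd s,
\]
with $L$ independent of $\theta$. Also $\E|\Phi_\theta(0)|_T^p\le C$, since the integrands in $\Phi_\theta(0)$ are bounded by $\sqrt{C_1}$. Thus $\Phi_\theta$ maps $S^p_\theta$ into itself, and the first bound in \eqref{rate} holds. For the equivalent norm
\[
\|Y\|=\sup_{t\le T}\big(e^{-2^pLt}\,\E|Y|_t^p\big)^{1/p},
\]
the map $\Phi_\theta$ is a contraction of ratio $1/2$. It has a unique fixed point $Y^\theta$, which is the same for both values of $p$, and $\|\Phi^k_\theta(0)-Y^\theta\|\le2^{1-k}\|\Phi_\theta(0)\|$. This gives the second bound.

By Lemma~\ref{app:refl}, $(\Gamma Y^\theta,\Lambda Y^\theta)$ solves \eqref{relaxed}. Conversely, let $(X,K)$ be a solution. Then $Y=X-K$ lies in $S^2_\theta$ by \textbf{(A.1)} and Doob's inequality, and $(X,K)=(\Gamma Y,\Lambda Y)$ by Lemma~\ref{app:refl}. So $Y$ is a fixed point.
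\end{proof}

A relaxed control is therefore determined by its input, and we may write its cost as
\[
J(\theta)=\E\,\Psi\big(q,Y^\theta,\mu^{Y^\theta}\big).
\]
It is bounded uniformly in $\theta$, because \textbf{(A.3)}, \eqref{lip} and $\E|Y^\theta|_T^4\le C$ give
\begin{equation}\label{cubic}
\big|\Psi\big(q,Y^\theta,\mu^{Y^\theta}\big)\big|\le C\big(1+|Y^\theta|_T^3\big).
\end{equation}

\begin{proposition}\label{prop:cont}
Assume \textbf{(A.1)--(A.3)}. Let $\theta^n$, $n\in\Nbar$, be inputs, possibly on different probability spaces. If $(B^n,q^n)\Rightarrow(B^\infty,q^\infty)$, then $J(\theta^n)\to J(\theta^\infty)$.
\end{proposition}

\begin{proof}
Call a family of processes $Y^n\in S^4_{\theta^n}$, $n\in\Nbar$, \emph{good} if
\[
\sup_{n\in\Nbar}\E|Y^n|_T^4<\infty\qquad\text{and}\qquad(B^n,q^n,Y^n)\Rightarrow(B^\infty,q^\infty,Y^\infty).
\]
For a good family, Lemma~\ref{app:ui} shows that $\cL_{Y^n}\to\cL_{Y^\infty}$ in the distance $W_2$ between laws on $\cC$. Each $\Gamma_t$ is $2$-Lipschitz, so $\sup_tW_2(\mu^{Y^n}_t,\mu^{Y^\infty}_t)\le2W_2(\cL_{Y^n},\cL_{Y^\infty})\to0$. Since the flows $\mu^{Y^n}$ are not random, it follows that
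\begin{equation}\label{joint}
(B^n,q^n,Y^n,\mu^{Y^n})\Rightarrow(B^\infty,q^\infty,Y^\infty,\mu^{Y^\infty}).
\end{equation}

\textbf{Step 1: if $(Y^n)$ is good, so is $(\Phi_{\theta^n}(Y^n))$.}
The moment bound follows from \eqref{rate}. For $k\ge1$, $t_i=iT/k$ and $\eta,w\in\cC^m$, define the continuous maps
\[
R_k(\eta,w)_t=\sum_{i=0}^{k-1}\eta_{t_i}\cdot(w_{t\wedge t_{i+1}}-w_{t\wedge t_i}),\qquad
\rho_k(\eta)=\sum_{i=0}^{k-1}\int_{t_i}^{t_{i+1}}|\eta_s-\eta_{t_i}|^2\,\dd s .
\]
Put $H^n=H(Y^n,\mu^{Y^n})$, and replace the It\^o integral in $\Phi_{\theta^n}(Y^n)$ by its Riemann sum:
\[
U^{n,k}=x+D(q^n,Y^n,\mu^{Y^n})+R_k(H^n,B^n).
\]
By Lemma~\ref{lem:det}, $H^n$ and $U^{n,k}$ are continuous functions of the tuple in \eqref{joint}, and these functions do not depend on $n$. Hence $H^n\Rightarrow H^\infty$ and $(B^n,q^n,U^{n,k})\Rightarrow(B^\infty,q^\infty,U^{\infty,k})$ for each $k$. Doob's inequality and It\^o's isometry give
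\[
\E\big|\Phi_{\theta^n}(Y^n)-U^{n,k}\big|_T^2\le4\,\E\rho_k(H^n),\qquad n\in\Nbar .
\]
We have $\rho_k(H^n)\le4T|H^n|_T^2$, which is bounded in $L^2$ by \textbf{(A.1)}. So $\E\rho_k(H^n)\to\E\rho_k(H^\infty)$ as $n\to\infty$, by Lemma~\ref{app:ui}(i). As $H^\infty$ has continuous paths, $\E\rho_k(H^\infty)\to0$ as $k\to\infty$ by dominated convergence. Lemma~\ref{app:approx} now gives the required joint convergence in law.

\textbf{Step 2: the fixed points form a good family.}
The zero family is good. By Step 1 and induction, so is $(\Phi^k_{\theta^n}(0))_{n\in\Nbar}$ for every $k$. By \eqref{rate}, these iterates converge to $Y^{\theta^n}$ uniformly in $n\in\Nbar$, and $\E|Y^{\theta^n}|_T^4\le C$. By Lemma~\ref{app:approx} again, $(Y^{\theta^n})$ is good.

Now \eqref{joint} and Lemma~\ref{lem:det} show that $\Psi(q^n,Y^{\theta^n},\mu^{Y^{\theta^n}})$ converges in law to the same expression with $n=\infty$. These variables are bounded in $L^{4/3}$ by \eqref{cubic}, so their expectations converge.
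\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}

\begin{proof}
Inputs exist: take a Brownian motion and a nonrandom $q$. Choose inputs $\theta^n$ with $J(\theta^n)\to\inf_{\mathcal R}J$. Every $B^n$ has the Wiener law and $\cV$ is compact. By Prokhorov's theorem, a subsequence of $(B^n,q^n)$ converges in law to a pair $(B,q)$, and $B$ has the Wiener law.

Let $\mathcal F_t$ be generated by $(B_{\cdot\wedge t},\mathbf 1_{[0,t]}q)$ and the null sets. For $s<t$, both $(B_{\cdot\wedge s},\mathbf 1_{[0,s]}q)$ and $B_t-B_s$ are continuous functions of $(B,q)$. The same two functions of $(B^n,q^n)$ are independent, and independence is preserved by joint convergence in law. Thus $B$ is an $(\mathcal F_t)$-Brownian motion, and $(B,q)$ defines an input $\theta$.

By Lemma~\ref{lem:picard}, $\hat r=(\theta,\Gamma Y^\theta,\Lambda Y^\theta)$ is a relaxed control. By Proposition~\ref{prop:cont}, $J(\hat r)=\inf_{\mathcal R}J$.
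\end{proof}

\subsection{Proof of Corollary \ref{cor:strict}}

We use the usual selection argument, as in \cite{HL,LM}.

\begin{proof}
Let $(\theta,X,K)$ be an optimal relaxed control, and put
\[
\psi_t(a)=(b,f)(t,X_t,\cL_{X_t},a),\qquad I_t=\int_{[0,t]\times A}\psi_s(a)\,q(\dd s,\dd a).
\]
The process $I$ is adapted and has Lipschitz paths. So $v_t=\limsup_k k\,(I_t-I_{(t-1/k)^+})$, taken coordinatewise, is finite and progressively measurable. Along each path, $v_t=\int_A\psi_t(a)\,q_t(\dd a)$ for almost every $t$, and this point belongs to $\psi_t(A)$ by \textbf{(A.4)}.

The set $G=\{(t,\omega):\min_a|\psi_t(a)-v_t|=0\}$ is progressive, since the minimum is an infimum over a countable dense set. Lemma~\ref{app:fil} gives a progressively measurable $u$ with $\psi_t(u_t)=v_t$ on $G$, and we take $u$ constant outside $G$. Then $I_t=\int_0^t\psi_s(u_s)\,\dd s$ for all $t$. Replacing $q$ by $u$ therefore changes neither the equation satisfied by $(X,K)$ nor the cost.
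\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

In view of Proposition~\ref{prop:cont}, only the classical chattering construction is needed (see \cite{ENJ}). We include it for completeness.

\begin{proof}
Let $r=(\theta,X,K)\in\mathcal R$ and $n\ge2$. Put $h=T/n$ and $\Delta_i=[ih,(i+1)h)$. Partition $A$ into nonempty Borel sets $A_1,\dots,A_l$ of diameter at most $h$, and pick $a_j\in A_j$. Set $u^n=a_1$ on $\Delta_0\cup\{T\}$. On $\Delta_{i+1}$, for $0\le i\le n-2$, let $u^n$ take the values $a_1,\dots,a_l$ in turn, on consecutive right-open intervals of lengths $q(\Delta_i\times A_1),\dots,q(\Delta_i\times A_l)$. These lengths add up to $h$ and are $\mathcal F_{(i+1)h}$-measurable. So $u^n$ is adapted and right-continuous, hence progressively measurable. Lemma~\ref{lem:picard}, applied to $B$ and $q^n=\delta_{u^n_t}(\dd a)\,\dd t$, provides a strict control $\alpha^n$.

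By construction, $q^n(\Delta_{i+1}\times A_j)=q(\Delta_i\times A_j)$. If $\varphi$ is continuous on $[0,T]\times A$, with modulus of continuity $\varpi$ for the sum of the two metrics, then
\[
\Big|\int\varphi\,\dd q^n-\int\varphi\,\dd q\Big|\le T\varpi(3h)+2h\max|\varphi|.
\]
Thus $(B,q^n)\to(B,q)$ for every $\omega$, and Proposition~\ref{prop:cont} gives $J(\alpha^n)\to J(r)$. Since $\mathcal U$ embeds in $\mathcal R$, the two infima are equal.
\end{proof}

\section*{Appendix}

\begin{alemma}[Skorokhod's reflection lemma, {\cite[Lemma 3.6.14]{KS}}]\label{app:refl}
Let $y\in\cC$ with $y_0\ge0$. Then $\kappa=\Lambda y$ is the only continuous nondecreasing function such that $\kappa_0=0$, $y+\kappa\ge0$ and $\int_0^T(y_t+\kappa_t)\,\dd\kappa_t=0$.
\end{alemma}

\begin{alemma}[see {\cite[Theorem 3.2]{Bill}}]\label{app:approx}
For each $n\in\Nbar$, let $\xi^n,\xi^{n,1},\xi^{n,2},\dots$ be random elements of a separable metric space $(E,d)$, defined on a probability space that may depend on $n$. Put $e_{n,k}=\E\,d(\xi^n,\xi^{n,k})$. If $\xi^{n,k}\Rightarrow\xi^{\infty,k}$ for each $k$, and $e_{\infty,k}+\limsup_ne_{n,k}\to0$ as $k\to\infty$, then $\xi^n\Rightarrow\xi^\infty$.
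\end{alemma}

Indeed, $\limsup_n|\E\varphi(\xi^n)-\E\varphi(\xi^\infty)|\le e_{\infty,k}+\limsup_ne_{n,k}$ for every $k$ and every bounded $1$-Lipschitz function $\varphi$.

\begin{alemma}[{\cite[Theorem 3.5]{Bill}, \cite[Theorem 6.9]{Villani}}]\label{app:ui}
Let $\xi^n\Rightarrow\xi$ in a separable Banach space $E$, and suppose that $\sup_n\E\|\xi^n\|_E^p<\infty$.
\begin{itemize}
\item[(i)] If $E=\R$ and $p>1$, then $\E\xi^n\to\E\xi$.
\item[(ii)] If $p>2$, then $W_2(\cL_{\xi^n},\cL_\xi)\to0$.
\end{itemize}
\end{alemma}

\begin{alemma}[Filippov's lemma, {\cite[Theorem 18.17]{AB}}]\label{app:fil}
Let $G$ be a measurable space and $A$ a compact metric space. Let $\psi:G\times A\to\R^2$ be measurable in its first variable and continuous in its second. If $v:G\to\R^2$ is measurable and $v(\gamma)\in\psi(\gamma,A)$ for all $\gamma$, there is a measurable $u:G\to A$ with $\psi(\gamma,u(\gamma))=v(\gamma)$ for all $\gamma$.
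\end{alemma}

\end{document}
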